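# MAINTAINING THE ANALYTIC CENTER OF A POLYTOPE UNDER DEEP CUTS IN NEARLY QUADRATIC AMORTIZED TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytope in $\mathbb R^m$ receives cuts one at a time, and after each cut an approximate analytic center of all the constraints is required. A Newton step for this problem reads all $n$ constraints. We show that this can be avoided. Assume that the polytope starts inside the unit ball with a known approximate center, and that it always contains a ball of radius $\varepsilon$. We give a randomized algorithm which, with high probability, keeps the proximity to the analytic center below $0.1$ at an amortized cost of $m^2$ real arithmetic operations per constraint, up to factors polylogarithmic in $n/\varepsilon$. The cuts may have any depth and may depend on the points returned. Under the online matrix–vector multiplication conjecture the exponent 2 cannot be lowered, even when $n$ is an arbitrarily large power of $m$.

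## 1. Introduction.

Let

$$\Omega_j=\{y\in\mathbb R^m \mid a_i^Ty\le c_i,\ i=1,\dots,j\},\qquad j=n_0,\dots,n,$$

be a nested sequence of polytopes, with $\|a_i\|=1$. We assume that $\Omega_{n_0}$ lies in the unit ball and that every $\Omega_j$ contains a ball of radius $\varepsilon\in(0,1)$. A point is an *approximate center* of a polytope if its proximity to the analytic center, defined in Section 2, is at most $0.1$.

**The problem.** The numbers $n$ and $\varepsilon$ and an approximate center of $\Omega_{n_0}$ are given. The other constraints, called cuts, are revealed one at a time. After cut $j$ we must return an approximate center of $\Omega_j$. The next cut may depend on all the points returned so far, and it may be *deep*, leaving the current point far outside the new polytope.

This is the computation performed by cutting plane methods based on Sonnevend's analytic center [26] when no cut is discarded, as in Goffin, Luo and Ye [9]. It also appears in bounded error estimation, see Bai, Ye and Tempo [2]. In both settings $n$ may be far larger than $m$.

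The number of Newton steps is well understood. Goffin and Vial [10] treated deep cuts by a primal method. Gonzaga and Cardia [12] reached the new center along the central path of an auxiliary linear program, and charged each Newton step to an increase in the minimum of the barrier function. This accounting allows $O(\log(1/\varepsilon))$ steps per cut on average. Ene and Nguyen [8] use a similar accounting in submodular minimization.

The cost of each step is the difficulty. A direct implementation takes $O(nm^2)$ operations. Partial updating, introduced by Karmarkar [17] and refined by Lee and Sidford [19], lowers this to about $nm$, the cost of computing the gradient. The total work is then quadratic in $n$.

Three lines of research avoid passes over the data in related problems.

- Some cutting plane methods discard constraints, as Atkinson and Vaidya [1] do. Jiang, Lee, Song and Wong [15] and Obozov and Gasnikov [24] reach about $m^2$ operations per iteration by keeping $O(m)$ cuts and using other centers.
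- The methods for tall problems of van den Brand *et al.* [3, 4] and Liu *et al.* [20] inspect only part of the data at each step. They need all the constraints in advance, and they work in wide neighborhoods of a central path, where the proximity is not bounded by a constant.
- Variance reduction can follow the minimizer of a growing sum, see Mavrothalassitis *et al.* [22]. Its cost depends polynomially on the inverse accuracy and on a condition number. Here a single cut may change the conditioning enormously.

In this work we solve the problem with high probability in

$$nm^2\,\mathrm{polylog}(n/\varepsilon)$$

operations **in total** (Theorem 6.1). The whole sequence of centers thus costs as much as a polylogarithmic number of ordinary Newton iterations on the last polytope. We know of no earlier bound for arbitrary cuts in which the cost per cut is sublinear in $n$. We also prove that the amortized cost cannot be $O(m^{2-c})$ for any $c>0$, unless the online matrix–vector conjecture [13] fails (Theorem 7.2). The results are for exact arithmetic, and we make no attempt to reduce the constants or the logarithmic factors.

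The cuts are introduced along the central path, as in [12], and the gradient is estimated instead of computed. There are three ingredients.

1. Over any interval of steps, the sum of the *squared* relative changes in the slacks, each truncated at 1, is bounded in terms of the increase in the barrier minimum. Hence few slacks change much, on every time scale.
2. The small changes are sampled, which gives about $m$ rough estimates of the gradient. Later cuts may exploit the errors in any one estimate, but we show that they cannot spoil most estimates along any single direction.
3. When the Hessian decreases, old errors become large in the new metric. This happens only in a subspace whose dimension is small on average. There we recompute the gradient by a robust average of the rough estimates.

Several tools are borrowed. Dyadic updating of slacks and sketches for locating and sampling their changes are used in [3, 4, 20]. The majority condition along every direction is due to Lugosi and Mendelson [21], and the robust average combines ideas from [5, 7, 14]. The lower bound amplifies a constant accuracy by iteration, as Jiang, Peng and Weinstein [16] do for dynamic least squares.

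Section 2 collects basic facts. Section 3 describes the path following algorithm and bounds the motion of its iterates. Sections 4 and 5 construct the gradient estimate. Section 6 proves the complexity bound, and Section 7 proves the lower bound.

For a positive semidefinite matrix $M$ we write $\|v\|_M=(v^TMv)^{1/2}$, and $\|\cdot\|$ is the Euclidean norm. An *operation* is an arithmetic operation, a square root or a comparison on real numbers, or a draw of a uniform, normal or Poisson random number.

## 2. Barrier function, proximity and random estimates.

Consider a bounded polytope with nonempty interior and slacks $s_i(y)=c_i-a_i^Ty$. Its barrier function is $p(y)=-\sum_i\log s_i(y)$, up to an additive constant, and its analytic center $\sigma$ is the minimizer of $p$. The derivatives are

$$\nabla p(y)=\sum_i\frac{a_i}{s_i(y)},\qquad H(y)=\sum_i\frac{a_ia_i^T}{s_i(y)^2}.$$

Write $\|h\|_y=\|h\|_{H(y)}$ and $\|g\|_y^*=\|g\|_{H(y)^{-1}}$. The *proximity* of an interior point $y$ is $\delta(y)=\|\nabla p(y)\|_y^*$, the measure used in [12].

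The following properties are standard, see [11, 23]. If $t=\|h\|_y<1$, then $y+h$ is interior and

$$\|g\|^*_{y+h}\le(1+t)\|g\|_y^*,\qquad \|\nabla p(y+h)-\nabla p(y)-H(y)h\|_y^*\le\frac{t^2}{1-t}.\tag{2.1}$$

If $\delta(y)<1$, then

$$\|\sigma-y\|_y\le\frac{\delta(y)}{1-\delta(y)}.\tag{2.2}$$

We always have $\|a_i/s_i(y)\|_y^*\le1$. If the polytope lies in the unit ball, so does the ellipsoid $\{y+h \mid \|h\|_y\le1\}$, and hence $H(y)\succeq I$.

For a set $\mathcal I$ of constraints define

$$d_{\mathcal I}(y,z)=\Big(\sum_{i\in\mathcal I}\min\Big\{1,\log^2\frac{s_i(z)}{s_i(y)}\Big\}\Big)^{1/2}.$$

This function is symmetric and satisfies the triangle inequality.

**LEMMA 2.1.** *For every interior point $z$ and every $\mathcal I$, $\ d_{\mathcal I}(\sigma,z)^2\le3\,(p(z)-p(\sigma))$.*

*Proof.* Let $t_i=\log(s_i(z)/s_i(\sigma))$. Since $\nabla p(\sigma)=0$, we have $\sum_i(e^{t_i}-1)=0$. Therefore $p(z)-p(\sigma)=\sum_i(e^{t_i}-1-t_i)$, and $e^t-1-t\ge\min\{1,t^2\}/3$ for all real $t$. □

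**Random estimates.** We shall use four known facts.

(i) Given $z_1,\dots,z_N\in\mathbb R^m$, there are at most $(2N+1)^{m+1}$ sets of the form $\{i \mid |v^Tz_i|>t\}$, with $v\in\mathbb R^m$ and $t\in\mathbb R$. This follows from Sauer's lemma [6, Chapter 13].

(ii) Let $z_1,\dots,z_N$ be independent copies of a random vector $z\in\mathbb R^m$. Except with probability $8(2N+1)^{m+1}e^{-N\alpha^2/32}$, for all $v$ and $t$ simultaneously, the fraction of indices with $|v^Tz_i|>t$ is at most $\Pr(|v^Tz|>t)+\alpha$. This is the Vapnik–Chervonenkis inequality [6, Theorem 12.5].

(iii) Let $\Gamma$ have $N$ rows and independent normal entries with mean 0 and variance $1/N$. For a fixed vector $u$ and $\alpha\in(0,1)$, the number $\|\Gamma u\|^2$ lies in $(1\pm\alpha)\|u\|^2$ except with probability $2e^{-N\alpha^2/8}$. This is the usual chi-square bound.

(iv) Let $V$ be a positive semidefinite $d\times d$ matrix. Except with probability $\alpha$, the power method with a random start and $O(\log(2d/\alpha))$ products finds a unit vector $v$ with $v^TVv\ge\lambda_{\max}(V)/2$ [18].

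## 3. The algorithm for introducing a cut.

The analytic centers of the sets $\{y\in\Omega_{j-1} \mid a_j^Ty\le K\}$ form the central path for the cost $a_j$ [25, 11, 12]. We introduce cut $j$ with a large value of $K$, and then lower $K$ to $c_j$ in short steps.

Steps are numbered consecutively over the whole run. A constraint is *settled* once its right-hand side has its final value. After step $k$ the current point is $y^k$ and the settled constraints are $1,\dots,n_k$. Let

$$G^k=\sum_{i\le n_k}\frac{a_i}{s_i(y^k)},\qquad H_k=\sum_{i\le n_k}\frac{a_ia_i^T}{s_i(y^k)^2}.$$

The algorithm uses approximations $g^k$ and $M_k$, which are required to satisfy

$$0.98\,H_k\preceq M_k\preceq1.02\,H_k,\qquad \|g^k-G^k\|_{M_k^{-1}}\le0.01.\tag{3.1}$$

**ALGORITHM 3.1.** *Introduction of a sequence of cuts.*

Data: an approximate center $y^0$ of $\Omega_{n_0}$. Set $k=0$, $g^0=G^0$ and $M_0=H_0$.

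For $j=n_0+1,\dots,n$:

1. Receive the cut $(a_j,c_j)$ and set $K=\max\{c_j,11\}$.
2. Set $b=a_j/(K-a_j^Ty^k)$ and $y^{k+1}=y^k-(M_k+bb^T)^{-1}(g^k+b)$.
3. Set $k=k+1$. Set $n_k=j$ if $K=c_j$, and $n_k=j-1$ otherwise.
4. Compute $M_k^{-1}$ and $g^k$ by Algorithms 4.1 and 5.3.
5. If $K=c_j$, return $y^k$ and wait for the next cut. Otherwise set $K=\max\{c_j,\ K-0.1(K-a_j^Ty^k)\}$ and go to 2.

Let $p_k$ be the barrier for which the Newton step from $y^{k-1}$ to $y^k$ is taken, and let $p_0$ be the barrier of $\Omega_{n_0}$. Thus $p_k$ involves constraints $1,\dots,j$, with $c_j$ replaced by the current $K$. We write its terms as $\log(R_i/s_i(y))$, with $R_i=\max\{c_i,11\}+1$. All terms are then nonnegative, and so

$$p_k\ge p_{k-1}\ge0\quad\text{on the domain of }p_k.\tag{3.2}$$

Denote by $\sigma^k$, $\delta_k$ and $P_k=p_k(\sigma^k)$ the center, the proximity and the *potential* associated with $p_k$. Set

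$$L=\log(12/\varepsilon),\qquad T=\lceil14nL\rceil.$$

**LEMMA 3.2.** *If (3.1) holds at steps $0,\dots,k-1$, then $y^k$ is interior, $\delta_k(y^k)\le0.1$, $\ 0\le P_0\le\dots\le P_k\le nL$, and $k\le T$.*

*Proof.* We use induction. Let $y=y^{k-1}$. In passing from $p_{k-1}$ to $p_k$ the Hessian at $y$ does not decrease, and we measure norms with the new Hessian $H$.

If a cut has just been received, its slack at $y$ is at least 10. Since $H\succeq I$, the gradient changes by a vector of dual norm at most $0.1$. If $K$ has been lowered, a slack $t$ becomes $t'\in[0.9t,t]$. The gradient changes by $(1-t'/t)\,a_j/t'$, which again has dual norm at most $0.1$. In both cases $\delta_k(y)\le0.2$.

By (3.1), the estimated gradient has error at most $0.011$ in the norm $\|\cdot\|_y^*$, and so its norm is at most $0.211$. Using (3.1) again, the step $h=y^k-y$ satisfies

$$\|h\|_y\le1.021\cdot0.211\le0.216,\qquad \|\nabla p_k(y)+Hh\|_y^*\le0.011+0.021\cdot0.211\le0.016.$$

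Now (2.1) gives $\delta_k(y^k)\le1.216\,(0.016+0.216^2/0.784)<0.1$.

The potentials increase by (3.2). At the center of a ball of radius $\varepsilon$ in $\Omega_j$, each term of $p_k$ is at most $L$. Hence $P_k\le nL$.

For each cut, all steps except possibly the first and the last lower $K$ by exactly $0.1t$. Consider such a step. By (2.2) and $\delta_k(y)\le0.2$, the new slack of the cut at $\sigma^k$ is at most $1.25\cdot0.9t$. Therefore

$$P_k\ge p_{k-1}(\sigma^k)+\log(1+0.1/1.125)\ge P_{k-1}+0.08.$$

It follows that $k\le2n+12.5\,nL\le T$. □

The next lemma is the reason why few constraints need attention. After $r$ short steps the triangle inequality bounds the squared displacement by $O(r^2)$. The potential gives a bound that is additive over intervals.

**LEMMA 3.3.** *Under the hypothesis of Lemma 3.2, let $l<k$ and $\mathcal I=\{1,\dots,n_l\}$. Then*

$$d_{\mathcal I}(y^l,y^k)^2\le1+6\,(P_k-P_l).$$

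*Proof.* By (3.2), $p_l(\sigma^k)\le P_k$. Lemma 2.1 applied to $p_l$ gives $d_{\mathcal I}(\sigma^l,\sigma^k)^2\le3(P_k-P_l)$. By (2.2), $\|\sigma^k-y^k\|_{y^k}\le1/9$, which implies $d_{\mathcal I}(y^k,\sigma^k)\le1/8$. The same holds for $l$. Thus $d_{\mathcal I}(y^l,y^k)\le1/4+\sqrt{3(P_k-P_l)}$, and squaring gives the result. □

## 4. Reference slacks and primal estimates.

Fix a failure probability $\rho\in(0,1)$, and define

$$\ell=\lceil\log_2(5T/\rho)\rceil,\qquad \theta=\frac1{200\ell},\qquad \eta=\frac1{1300\ell},\qquad \lambda=\frac{400\ell^3}{\eta^2},\qquad Q=C_0\,m\ell^4,$$

where $C_0$ is a sufficiently large integer constant. In Sections 4 to 6, $\tilde O(\cdot)$ omits powers of $\ell$.

For $k\ge1$, the *parent* $k'$ is obtained by changing the last 1 in the binary expansion of $k$ to 0. The *chain* of $k$ is $k,k',k'',\dots,0$. For $k\le T$ it has at most $\ell$ nonzero elements. The intervals $(k',k]$ of any one length are disjoint, and at most $\ell$ lengths occur. Hence

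$$\sum_k(P_k-P_{k'})\le\ell nL,\qquad \sum_k(n_k-n_{k'})\le\ell n.\tag{4.1}$$

The *record* of step $k$ consists of reference slacks $\bar s^k\in\mathbb R^{n_k}$ and primal estimates $x^{k,1},\dots,x^{k,Q}\in\mathbb R^{n_k}$. It determines

$$M_k=\sum_{i\le n_k}\frac{a_ia_i^T}{(\bar s_i^k)^2},\qquad X^{k,q}=\sum_{i\le n_k}x_i^{k,q}a_i.$$

Initially $\bar s_i^0=s_i(y^0)$ and $x_i^{0,q}=1/s_i(y^0)$. Each later record is built from the record of its parent.

**ALGORITHM 4.1.** *The record of step $k$.*

1. Define $u_i=a_i^T(y^k-y^{k'})/\bar s_i^{k'}$ for $i\le n_{k'}$, and
$$\mathcal C_k=\{i\le n_{k'} \mid |u_i|>\theta\}\ \cup\ \{n_{k'}+1,\dots,n_k\}.$$
2. *Refresh* each $i\in\mathcal C_k$: set $\bar s_i^k=s_i(y^k)$, and $x_i^{k,q}=1/s_i(y^k)$ for all $q$.
3. For the other indices keep $\bar s_i^k=\bar s_i^{k'}$. Draw independent Poisson numbers $N_{iq}$ with means $\lambda u_i^2$, and set
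$$x_i^{k,q}=x_i^{k',q}+\frac{N_{iq}}{\lambda u_i^2}\,\Delta_i,\qquad \Delta_i=\frac1{s_i(y^k)}-\frac1{s_i(y^{k'})}.$$
The increment is zero when $u_i=0$.

Each link of a chain either refreshes a slack or changes it by at most $\theta$ times its reference. Consequently

$$|s_i(y^k)-\bar s_i^k|\le\ell\theta\,\bar s_i^k=0.005\,\bar s_i^k,\tag{4.2}$$

which proves the first half of (3.1).

For $i\notin\mathcal C_k$ let $\xi_{iq}^k=x_i^{k,q}-x_i^{k',q}-\Delta_i$. Given everything that precedes the draws, these errors are independent and have mean zero. By (4.2), $|\Delta_i|\le1.02\,|u_i|/\bar s_i^k$, and so

$$\mathbb E(\xi_{iq}^k)^2\le\frac2{\lambda(\bar s_i^k)^2}.\tag{4.3}$$

We measure the work at step $k$ by

$$W_k=1+(n_k-n_{k'})+\sum_{i\le n_{k'}}\min\{1,u_i^2\}.$$

Then $|\mathcal C_k|\le W_k/\theta^2$. By (4.2), the sum above is at most $4\,d_{\mathcal I}(y^{k'},y^k)^2$, with $\mathcal I=\{1,\dots,n_{k'}\}$. As long as (3.1) holds, Lemma 3.3 and (4.1) give

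$$\sum_kW_k=O(\ell nL).\tag{4.4}$$

We must execute Algorithm 4.1 without computing all the numbers $u_i$.

**LEMMA 4.2.** *After an initialization in $\tilde O(nm^2)$ operations, Algorithm 4.1 and the computation of $M_k^{-1}$ and all $X^{k,q}$ can be carried out at an amortized cost of $\tilde O(m^2W_k)$ operations for step $k$. The probability of a failure in the first $T$ steps is at most $2T\cdot2^{-\ell}$.*

*Proof.* Draw a matrix $\Gamma$ as in (iii), with $O(\ell^3)$ rows and columns $\Gamma_1,\dots,\Gamma_n$. Build a balanced binary tree with leaves $1,\dots,n$. At each node $S$, viewed as a set of leaves, store $\sum_{i\in S}\Gamma_ia_i^T/\bar s_i$, summed over the settled constraints. Changing one leaf costs $\tilde O(m)$.

We keep a single record in memory, together with a list of the changes made at each step. Since $k'$ belongs to the chain of $k-1$, its record is recovered by undoing changes. Each change is undone at most once.

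Multiplying the matrix at $S$ by $y^k-y^{k'}$ and taking the squared norm gives, in $\tilde O(m)$ operations, an estimate $\hat E(S)$ of $E(S)=\sum_{i\in S}u_i^2$. Call it *accurate* if its relative error is at most $1/(10\ell)$. Assume for now that all estimates are accurate.

*Finding $\mathcal C_k$.* Starting at the root, visit the children of every visited node with $\hat E(S)\ge\theta^2/2$. Compute $u_i$ exactly at the leaves reached. This finds all $i$ with $|u_i|>\theta$. Every expanded node has $\sum_{i\in S}\min\{1,u_i^2\}\ge\theta^2/3$, so at most $3W_k/\theta^2$ nodes are expanded at each depth.

*Drawing the numbers $N_{iq}$.* Temporarily set the leaves in $\mathcal C_k$ to zero. Let $E$ and $\hat E$ be the new exact and estimated values at the root. A *trial* descends the tree, choosing each child with probability proportional to its estimate. It reaches leaf $i$ with a probability $\pi_i$, which is computed along the way and satisfies

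$$\pi_i\ge\Big(1-\frac1{5\ell}\Big)^{\ell}\frac{u_i^2}{E}\ge\frac{u_i^2}{2\hat E}.$$

Accept the trial with probability $u_i^2/(2\hat E\pi_i)$, and assign it to a uniformly chosen $q$. Make a Poisson number of trials, with mean $2Q\lambda\hat E$.

The accepted counts are then independent Poisson numbers with means exactly $\lambda u_i^2$. Except with probability $2^{-\ell}$ there are at most $4Q\lambda\hat E+\ell=\tilde O(mW_k)$ trials. Each costs $\tilde O(m)$, including its update of $X^{k,q}$.

*Refreshing.* Each $i\in\mathcal C_k$ requires a rank-one update of the inverse matrix, an update of the $Q$ vectors $X^{k,q}$, and a new leaf. This costs $\tilde O(m^2)$.

*Accuracy.* Consider an ideal run, independent of $\Gamma$, in which Algorithm 4.1 is executed literally. While the estimates are accurate, the procedure above produces $\mathcal C_k$ and the $N_{iq}$ with exactly the ideal distribution, whatever $\Gamma$ is. The two runs, including the choices of the cuts, can therefore be coupled so that they agree until the first inaccurate estimate. In the ideal run the vectors $u$ do not depend on $\Gamma$, and each step has at most $8n$ possible estimates. By (iii), some estimate of a given step is inaccurate with probability at most $2^{-\ell}$. □

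## 5. From the primal estimates to the gradient.

Probabilities in this section refer to the ideal run. The cuts that follow step $k$ may depend on the errors $\xi^k_{iq}$, and they determine both which errors survive and the metric in which they are measured. The next lemma holds for all such choices.

**LEMMA 5.1.** *Except with probability $T2^{-\ell}$, for every step $k\le T$ and every $v\in\mathbb R^m$ there are at most $Q/100$ indices $q$ with*

$$|v^T(X^{k,q}-G^k)|>\eta\,\|v\|_{M_k}.$$

*Proof.* Fix a step $b\ge1$, and condition on everything that precedes its draws. Let $\mathcal U_b$ be the family of sets obtained from $\{1,\dots,n_b\}\setminus\mathcal C_b$ by removing at most $\ell$ sets of the form

$$\{i\le n_b \mid |a_i^Th|>\theta\bar s_i^b\},\qquad h\in\mathbb R^m.$$

This family is fixed by the conditioning. By (i), it has at most $(2n+1)^{(m+1)\ell}$ members. For $U\in\mathcal U_b$ define

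$$e^{b,q}(U)=\sum_{i\in U}\xi_{iq}^ba_i,\qquad M_b(U)=\sum_{i\in U}\frac{a_ia_i^T}{(\bar s_i^b)^2}.$$

For fixed $U$ the $Q$ vectors $e^{b,q}(U)$ are independent and identically distributed. By (4.3) and Chebyshev's inequality, for each $v$ the event

$$|v^Te^{b,q}(U)|>\frac\eta\ell\,\|v\|_{M_b(U)}\tag{5.1}$$

has probability at most $2\ell^2/(\lambda\eta^2)=1/(200\ell)$.

Apply (ii) with $\alpha=1/(200\ell)$ to each $U$. Then, for all $U\in\mathcal U_b$ and all $v$, at most $Q/(100\ell)$ indices satisfy (5.1), except with probability

$$8\,(2n+1)^{(m+1)\ell}(2Q+1)^{m+1}\exp\Big(-\frac Q{32\,(200\ell)^2}\Big).$$

Since $m<n$ and $\log(2n+1)\le\ell$, this is at most $2^{-\ell}$ for a large enough absolute constant $C_0$. Assume that no exception occurs at any step $b$.

Now fix $k$. For each nonzero $b$ in its chain, let $U_b$ be the set of indices $i\le n_b$ that are refreshed neither at $b$ nor at any later element of the chain. The reference of a constraint stays equal to $\bar s_i^b$ until it is refreshed. It follows that $U_b\in\mathcal U_b$ and $M_b(U_b)\preceq M_k$.

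A refresh erases all earlier errors of its constraint, and hence

$$X^{k,q}-G^k=\sum_be^{b,q}(U_b).$$

This sum has at most $\ell$ terms. For a given $v$, all but at most $Q/100$ indices avoid (5.1) in every term, and the triangle inequality gives the result. □

The next lemma extracts a point from such a majority condition. It is known in essence: the first part of the proof follows [5, 14], and the second is the filter of [7]. We prove the version that we need.

**LEMMA 5.2.** *Let $z_1,\dots,z_Q\in\mathbb R^d$ be given, with $d\le m$. Assume that an unknown point $\mu$ has the following property: for every unit vector $v$, at most $Q/100$ indices satisfy $|v^T(z_q-\mu)|>\eta$. Then a point within distance $12\eta$ of $\mu$ can be found in $\tilde O(Q^2d)$ operations, except with probability $2^{-\ell}$.*

*Proof.* Let $Y\succeq0$ have trace 1, and let $v$ be normal with mean 0 and covariance $Y$. Suppose that $(z_q-\mu)^TY(z_q-\mu)>36\eta^2$. Then $|v^T(z_q-\mu)|>3\eta$ with probability at least $0.617$, while $\|v\|>3$ with probability at most $1/9$. Thus $|v^T(z_q-\mu)|>\eta\|v\|$ with probability at least $1/2$. Taking expectations in the hypothesis, there are at most $Q/50$ such indices $q$.

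This holds for every $Y$, so the minimax theorem provides a single $\alpha\in[0,1]^Q$ with

$$\sum_q(1-\alpha_q)\le\frac Q{50},\qquad \sum_q\alpha_q\big(v^T(z_q-\mu)\big)^2\le36\eta^2Q\quad\text{for all unit }v.\tag{5.2}$$

The procedure starts with weights $w_q=1$. In each round, let $\bar z$ be the weighted mean, and define

$$\tau_q(v)=\big(v^T(z_q-\bar z)\big)^2,\qquad V(v)=\frac1Q\sum_qw_q\tau_q(v).$$

Use (iv) to find a unit vector $v$ at which $V$ is at least half of its maximum over unit vectors. If $V(v)<(25\eta)^2$, return $\bar z$. Otherwise multiply each positive $w_q$ by $1-\tau_q(v)/\tau_{\max}$, where $\tau_{\max}$ is the largest $\tau_q(v)$ with $w_q>0$. Each such round makes one more weight zero and costs $\tilde O(Qd)$. This gives the operation count.

We claim that the procedure preserves the inequality

$$\sum_q\alpha_q(1-w_q)\le\sum_q(1-\alpha_q)(1-w_q).\tag{5.3}$$

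If (5.3) holds, then $\sum_q\alpha_qw_q\ge0.96\,Q$. By the definition of $\bar z$,

$$\Big(\sum_q\alpha_qw_q\Big)(\bar z-\mu)=\sum_q\alpha_qw_q(z_q-\mu)+\sum_q(1-\alpha_q)w_q(z_q-\bar z).$$

The Cauchy–Schwarz inequality and (5.2) give, for every unit $v$,

$$|v^T(\bar z-\mu)|\le6.25\,\eta+0.15\sqrt{V(v)}.\tag{5.4}$$

In a round that does not stop, (5.2) and (5.4) imply

$$\Big(\frac1Q\sum_q\alpha_qw_q\tau_q(v)\Big)^{1/2}\le12.25\,\eta+0.15\sqrt{V(v)}\le0.64\sqrt{V(v)}.$$

Hence $\sum_q\alpha_qw_q\tau_q(v)\le\sum_q(1-\alpha_q)w_q\tau_q(v)$, and the update preserves (5.3).

At termination $\sqrt{V(v)}\le25\sqrt2\,\eta$ for all unit $v$. Then (5.4) gives $\|\bar z-\mu\|\le12\eta$. □

In dimension $m$ this procedure would cost about $m^3$ operations. We use it only in the subspace where the metric has changed.

**ALGORITHM 5.3.** *The gradient at step $k$.* Distances and orthogonality refer to $\|\cdot\|_{M_k^{-1}}$.

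1. Split the vectors $D^q=\sum_{i\notin\mathcal C_k}(x_i^{k,q}-x_i^{k',q})\,a_i$ into $Q/m$ groups of size $m$, and average each group. Let $\hat D$ be an average lying within $2\eta/3$ of more than half of the averages.
2. Compute an orthonormal basis $f_1,\dots,f_d$ of $Z=\mathrm{span}\{a_i \mid i\in\mathcal C_k\}$. Let $\Pi$ be the orthogonal projection onto $Z$.
3. Apply Lemma 5.2 to the coordinates of $\Pi X^{k,1},\dots,\Pi X^{k,Q}$ in this basis. Let $z\in Z$ be the resulting point.
4. Set $g^k=z+(I-\Pi)(g^{k'}+\hat D)$.

**LEMMA 5.4.** *Algorithm 5.3 takes $\tilde O(m^2W_k)$ operations. Except with probability $3T\cdot2^{-\ell}$, every step $k\le T$ satisfies $\|g^k-G^k\|_{M_k^{-1}}\le0.01$.*

*Proof.* The vectors $D^q$ are accumulated during the sampling, and the rest of item 1 costs $\tilde O(m^2)$. The Gram–Schmidt process costs $O(m^2|\mathcal C_k|)$. The coordinates $(M_k^{-1}f_t)^TX^{k,q}$ cost $O(Qmd)$, and Lemma 5.2 costs $\tilde O(m^2d)$. Since $d\le|\mathcal C_k|=\tilde O(W_k)$, the operation count follows.

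*The increment.* Let $D=\sum_{i\notin\mathcal C_k}\Delta_ia_i$. By (4.3),

$$\mathbb E\|D^q-D\|^2_{M_k^{-1}}\le\frac2\lambda\sum_{i\le n_k}\frac{a_i^TM_k^{-1}a_i}{(\bar s_i^k)^2}=\frac{2m}\lambda.$$

A group average is therefore farther than $\eta/3$ from $D$ with probability at most $18/(\lambda\eta^2)\le1/16$. The probability that this happens to at least half of the groups is at most $2^{-Q/m}\le2^{-\ell}$. Otherwise $\hat D$ exists, and $\|\hat D-D\|_{M_k^{-1}}\le\eta$ because two majorities intersect.

*The component in $Z$.* For a unit vector $\beta\in\mathbb R^d$, the vector $v=M_k^{-1}\sum_t\beta_tf_t$ has $\|v\|_{M_k}=1$. Thus Lemma 5.1 gives the hypothesis of Lemma 5.2, with $\mu$ the coordinate vector of $\Pi G^k$. We obtain $\|z-\Pi G^k\|_{M_k^{-1}}\le12\eta$.

*The complementary component.* For any $e\in\mathbb R^m$, duality gives

$$\|(I-\Pi)e\|_{M_k^{-1}}=\max\{v^Te \mid v^TM_kv\le1,\ a_i^Tv=0\text{ for all }i\in\mathcal C_k\}.$$

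The matrices $M_k$ and $M_{k'}$ differ only in the terms indexed by $\mathcal C_k$. So $v^TM_kv=v^TM_{k'}v$ for every $v$ in this maximum, and

$$\|(I-\Pi)e\|_{M_k^{-1}}\le\|e\|_{M_{k'}^{-1}}.\tag{5.5}$$

Since $G^k-G^{k'}-D\in Z$, we have

$$g^k-G^k=(z-\Pi G^k)+(I-\Pi)(\hat D-D)+(I-\Pi)(g^{k'}-G^{k'}).$$

Combining the two estimates above with (5.5),

$$\|g^k-G^k\|_{M_k^{-1}}\le13\eta+\|g^{k'}-G^{k'}\|_{M_{k'}^{-1}}.$$

The error is zero at step 0 and a chain has at most $\ell$ links, so the error never exceeds $13\ell\eta=0.01$. The exceptional events are those of Lemma 5.1, of the group averages and of Lemma 5.2. □

## 6. The cost of a sequence of cuts.

We can now state the main result.

**THEOREM 6.1.** *Assume that $\Omega_{n_0}$ lies in the unit ball, that an approximate center of it is given, and that every $\Omega_j$ contains a ball of radius $\varepsilon$. The cuts may have any depth and may depend on the points previously returned. Let $L=\log(12/\varepsilon)$ and $\rho\in(0,1)$. With probability at least $1-\rho$, Algorithm 3.1 returns for every $j$ an interior point of $\Omega_j$ with proximity at most $0.1$, and its total number of operations is*

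$$O\Big(nm^2L\,\log^{O(1)}\frac{nL}\rho\Big).$$

*Proof.* The exceptional events in Lemmas 4.2 and 5.4 have total probability at most $5T\cdot2^{-\ell}\le\rho$. Assume that none occurs.

Condition (3.1) holds at step 0. If it holds before step $k$, then Lemma 3.2 shows that $k\le T$ and that $y^k$ is interior with $\delta_k(y^k)\le0.1$. The record of step $k$ is then well defined, and (3.1) at step $k$ follows from (4.2) and Lemma 5.4. Hence (3.1) holds throughout the run. When $K=c_j$, the function $p_k$ is the barrier of $\Omega_j$, so the point returned is an approximate center.

The Newton step costs $O(m^2)$ by a rank-one update of $M_k^{-1}$. The rest of step $k$ costs $\tilde O(m^2W_k)$. Summing with (4.4) and adding the initialization gives the bound. □

**The convex feasibility problem.** In the setting of [9, 10, 12] the first polytope is a box, whose center is known, and the solution set contains a ball of radius $\varepsilon$. Proximity is invariant under affine maps, so we may scale the box into the unit ball, at the price of adding $O(\log m)$ to $L$. Theorem 6.1 then applies to the method that keeps every cut exactly as the oracle gives it. Apart from the oracle calls, its work is nearly linear in the number of constraints. Its amortized cost per constraint matches the cost of an iteration of the ellipsoid method, up to logarithmic factors.

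## 7. A lower bound.

In the *online matrix–vector problem* a $D\times D$ Boolean matrix is given. Then $D$ Boolean vectors arrive, and each product must be returned before the next vector is seen. The OMv conjecture [13] states that no algorithm with error probability at most $1/3$ does this in time $O(D^{3-c})$, for any $c>0$. The conjecture is usually stated for the word RAM. Here we assume it in the model in which operations are counted.

We encode a matrix in a polytope, so that approximate centers reveal its products. The notation below is local to this section. Let $B\in\{0,1\}^{d\times d}$, let $\nu\ge d$ be an integer, and set

$$\kappa=10^6,\quad h=\lceil1+\log\nu\rceil,\quad N=\kappa\nu h,\quad \alpha=\frac1{10\nu h},\quad \tau=\frac1{4d^2},\quad \zeta=\frac\tau{200d}.$$

The variables are $(x,w,z)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, so $m=2d+1$. Start from the box $[-1,1]^m$. Add $\kappa-1$ further copies of each bound on $x$, $N-1$ further copies of $z\le1$, and the constraints

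$$|w_i-\tau(Bx)_i|\le\zeta,\qquad i=1,\dots,d.\tag{7.1}$$

The remaining cuts are

$$s_l=z-\frac l{2\nu}+\alpha v_l^Tx\ge0,\qquad l=1,\dots,\nu,\tag{7.2}$$

where the unit vectors $v_l$ will be chosen online. Whatever they are, the polytope contains the ball of radius $\zeta/2$ about $(0,0,3/4)$. After scaling into the unit ball we may thus take $\varepsilon=m^{-4}$, for large $m$.

**LEMMA 7.1.** *Let $(\tilde x,\tilde w,\tilde z)$ be an approximate center after the first $j$ cuts (7.2). Then $\|\tilde x-tv_j\|\le0.1\,t$ for some $t\in[0.045,\,0.2]$.*

*Proof.* Let $(x,w,z)$ be the exact center, and define $\phi(x)_i=2x_i/(1-x_i^2)$. Differentiating the barrier in the variables $(x,\ w-\tau Bx,\ z)$ gives

$$F:=\sum_{l\le j}\frac1{s_l}=\frac N{1-z}-\frac1{1+z},\qquad \kappa\phi(x)=\alpha\sum_{l\le j}\frac{v_l}{s_l}-\tau B^T\phi(w).\tag{7.3}$$

By (7.1), $|w_i|\le1/(2d)$, and hence $\|\tau B^T\phi(w)\|\le1$.

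Since $|\alpha v_l^Tx|\le\alpha\sqrt d\le0.1$, we have $z>-0.1$. If $z\ge3/4$, then every $s_l\ge0.15$ and $F\le7\nu$, which contradicts (7.3). So $z<3/4$ and $0.9N\le F\le4N$. Put $t=\alpha F/(2\kappa)\in[0.045,\,0.2]$.

The second equation in (7.3) now gives $\|x\|\le\|\phi(x)\|/2\le0.21$. For $l<j$,

$$s_l\ge s_l-s_j\ge\frac{j-l}{2\nu}-0.42\,\alpha\ge\frac{j-l}{3\nu}.$$

Therefore $\alpha\sum_{l<j}1/s_l\le3\alpha\nu h=0.3$, and (7.3) yields $\|\kappa\phi(x)-\alpha Fv_j\|\le2$. Equivalently, $\|\phi(x)/2-tv_j\|\le10^{-6}$.

Since $x_i=(1-x_i^2)\phi(x)_i/2$ and $x_i^2\le0.0441$, we obtain $\|x-tv_j\|\le0.05\,t$. Finally, the bounds on $x$ contribute at least $2\kappa\|\tilde x-x\|^2$ to the square of the norm in (2.2). Hence $\|\tilde x-x\|\le1/(9\sqrt{2\kappa})\le0.01\,t$. □

**THEOREM 7.2.** *Let $0<c<1$ and $C\ge1$, and assume the OMv conjecture in the model of computation used. No algorithm solves the problem of Section 1, with probability at least $2/3$ and in $O(nm^{2-c})$ operations, on all instances with $n\ge m^C$ and $\varepsilon=m^{-4}$.*

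*Proof.* We first show how to compute $Bb$, for $b\in\{0,1\}^d$, with at most $R=\lceil\log_{10}(10d)\rceil$ cuts. Start with $b^0=b$. Given $b^r\ne0$, add the next cut (7.2) with direction $b^r/\|b^r\|$, and receive an approximate center $(\tilde x^r,\tilde w^r,\tilde z^r)$. Set

$$\gamma_r=\frac{(b^r)^T\tilde x^r}{\|\tilde x^r\|^2},\qquad b^{r+1}=b^r-\gamma_r\tilde x^r.$$

By Lemma 7.1, $\|b^{r+1}\|\le0.1\|b^r\|$ and $|\gamma_r|\le25\|b^r\|$. After $R$ rounds the residual has norm at most $1/(10\sqrt d)$, and $\sum_r|\gamma_r|\le28\sqrt d$.

By (7.1), each coordinate of $\sum_r\gamma_r\tilde w^r/\tau$ differs from the corresponding coordinate of $Bb$ by at most $28\sqrt d\,\zeta/\tau+0.1<1/2$. Since $Bb$ is an integer vector, comparing with $1/2$ gives the Boolean product.

Suppose now that the algorithm exists, and consider an online matrix–vector instance of size $D$. Take $d=\lceil D^{1/C}\rceil$. Padding with zeros, split the matrix into $O(D^2/d^2)$ blocks of size $d\times d$. For each block use the construction above with $\nu=DR$. It has $n=O(D\log^2D)$ constraints, and $n\ge m^C$ for large $D$.

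Run $O(\log D)$ independent copies for each block, stop any copy that exceeds its operation bound, and take majority answers. All products are then correct with probability at least $2/3$. Generating the cuts and combining the answers takes $O(m)$ operations per constraint. The total is therefore

$$\frac{D^2}{d^2}\cdot Dd^{2-c}\cdot\log^{O(1)}D\ \le\ D^{3-c/C}\log^{O(1)}D,$$

which contradicts the conjecture. □

## REFERENCES

[1] Atkinson, D.S., Vaidya, P.M. "A Cutting Plane Algorithm for Convex Programming that Uses Analytic Centers", *Mathematical Programming*, v.69, pp.1-43, 1995.

[2] Bai, E.-W., Ye, Y., Tempo, R. "Bounded Error Parameter Estimation: A Sequential Analytic Center Approach", *IEEE Transactions on Automatic Control*, v.44, 1999.

[3] van den Brand, J., Lee, Y.T., Sidford, A., Song, Z. "Solving Tall Dense Linear Programs in Nearly Linear Time", *Proceedings of STOC*, 2020.

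[4] van den Brand, J., Lee, Y.T., Liu, Y.P. *et al.* "Minimum Cost Flows, MDPs, and $\ell_1$-Regression in Nearly Linear Time for Dense Instances", *Proceedings of STOC*, 2021.

[5] Depersin, J., Lecué, G. "Robust Sub-Gaussian Estimation of a Mean Vector in Nearly Linear Time", *Annals of Statistics*, v.50, 2022.

[6] Devroye, L., Györfi, L., Lugosi, G. *A Probabilistic Theory of Pattern Recognition*, New York, Springer, 1996.

[7] Diakonikolas, I., Kamath, G., Kane, D.M. *et al.* "Being Robust (in High Dimensions) Can Be Practical", *Proceedings of ICML*, 2017.

[8] Ene, A., Nguyen, H.L. "A Faster Strongly Polynomial Time Algorithm for Submodular Function Minimization", arXiv:2610.25403, 2026.

[9] Goffin, J.-L., Luo, Z.-Q., Ye, Y. "Complexity Analysis of an Interior Cutting Plane Method for Convex Feasibility Problems", *SIAM Journal on Optimization*, v.6, pp.638-652, 1996.

[10] Goffin, J.-L., Vial, J.-P. "Shallow, Deep and Very Deep Cuts in the Analytic Center Cutting Plane Method", *Mathematical Programming*, v.84, 1999.

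[11] Gonzaga, C.C. "Path-Following Methods for Linear Programming", *SIAM Review*, v.34, pp.167-224, 1992.

[12] Gonzaga, C.C., Cardia, M. "Using the Central Path for Computing the Analytic Center of a Polytope", manuscript, 2002.

[13] Henzinger, M., Krinninger, S., Nanongkai, D., Saranurak, T. "Unifying and Strengthening Hardness for Dynamic Problems via the Online Matrix-Vector Multiplication Conjecture", *Proceedings of STOC*, 2015.

[14] Hopkins, S.B., Li, J., Zhang, F. "Robust and Heavy-Tailed Mean Estimation Made Simple, via Regret Minimization", *Proceedings of NeurIPS*, 2020.

[15] Jiang, H., Lee, Y.T., Song, Z., Wong, S.C. "An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games and its Applications", *Proceedings of STOC*, 2020.

[16] Jiang, S., Peng, B., Weinstein, O. "The Complexity of Dynamic Least-Squares Regression", *Proceedings of FOCS*, 2023.

[17] Karmarkar, N. "A New Polynomial-Time Algorithm for Linear Programming", *Combinatorica*, v.4, pp.373-395, 1984.

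[18] Kuczyński, J., Woźniakowski, H. "Estimating the Largest Eigenvalue by the Power and Lanczos Algorithms with a Random Start", *SIAM Journal on Matrix Analysis and Applications*, v.13, 1992.

[19] Lee, Y.T., Sidford, A. "Efficient Inverse Maintenance and Faster Algorithms for Linear Programming", *Proceedings of FOCS*, 2015.

[20] Liu, Y.P., Peng, R., Tang, C., Weng, A., Yang, J. "Adaptive Matrix Sparsification and Applications to Empirical Risk Minimization", arXiv:2512.02003, 2025.

[21] Lugosi, G., Mendelson, S. "Sub-Gaussian Estimators of the Mean of a Random Vector", *Annals of Statistics*, v.47, 2019.

[22] Mavrothalassitis, I., Skoulakis, S., Dadi, L.T., Cevher, V. "Efficient Continual Finite-Sum Minimization", *Proceedings of ICLR*, 2024.

[23] Nesterov, Y. *Introductory Lectures on Convex Optimization*, Boston, Kluwer, 2004.

[24] Obozov, M., Gasnikov, A. "Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration", arXiv:2612.37288, 2026.

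[25] Renegar, J. "A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming", *Mathematical Programming*, v.40, pp.59-93, 1988.

[26] Sonnevend, G. "An 'Analytical Centre' for Polyhedrons and New Classes of Global Algorithms for Linear (Smooth, Convex) Programming". In: *Lecture Notes in Control and Information Sciences*, v.84, Springer, 1986.
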